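# Learning the Kemeny Median from Ballots of Any Length in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical Kemeny medians generalize well but are NP-hard to compute, and their optimal rates are understood mainly for complete rankings or very short ballots. This paper studies $N$ voters who each rank a random subset of about $k$ items out of $n$, assuming only that the majority relation of the population has no cycle. We give a polynomial-time rule with no tuning parameter. For every $k$ and every profile of majority margins, it matches the best rule of any complexity designed for that profile, up to a polylogarithmic factor in $N$. Its risk bound is the sum of a bound for $Nk/n$ complete rankings and a bound for $Nk^2$ independent comparisons. In low noise, a ballot is therefore worth about $k^2$ independent comparisons, however dependent its own comparisons are. Two further polynomial-time rules remove all logarithmic losses, for complete rankings and for the universal rate when $k\ge\log^2 n$.

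## 1 INTRODUCTION

*Ranking aggregation* seeks one ordering of $n$ items that represents the preferences of a population. Korba et al. (2017) treated it as a learning problem, in which the risk of an ordering is its expected Kendall distance to the ranking of a random voter. They bounded the excess risk of empirical Kemeny medians by $O(n^2/\sqrt N)$. When the majority relation is transitive and all majorities are bounded away from $1/2$, they proved exponential rates, attained by the tractable Copeland method.

Two obstacles separate this theory from its applications. Near-ties are common among many items, and they defeat the Copeland method, while Kemeny aggregation is NP-hard (Dwork et al., 2001). Moreover, voters seldom rank every item. A ballot of length $k$ contains $\binom k2$ strongly dependent comparisons, and it is unclear how much they are worth without a parametric model.

For pairwise comparisons with margin $h$, Braverman and Mossel (2008) gave an algorithm whose exponent depends on $h$, and Mao et al. (2018) found the minimax Kendall error $n^3/(Nh^2)$. Graf et al. (2024) approach this rate in polynomial time under strong stochastic transitivity. Makarychev et al. (2013) treat random edge flips on arbitrary graphs. For longer ballots, the Plackett–Luce model makes a ballot worth about $k$ comparisons (Hajek et al., 2014). The closest model-free result is that of Zhang and Chen (2025). For an NP-hard estimator and nearly uniform sampling, they obtain a Kendall error of order
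$$\frac{n^3\log n}{Nkh^2}+\frac{n^3\log n}{N},$$
which is nearly optimal for bounded $k$.

We determine the rates for all ballot lengths and all margin profiles, up to logarithmic factors, and attain them in polynomial time. Under a margin $h$, for instance, the Kendall error is
$$n^2e^{-\Theta(Nkh^2/n)}+\frac{n^3}{Nk^2h^2},$$
up to logarithms and until exact recovery sets in. Once every item has been ranked often enough, this gains a factor of at least $k$ over the preceding bound, again up to logarithms. The main tool is an inequality for a semidefinite relaxation, which bounds the noise that a solution can fit by the distance over which it moves the items.

Section 2 sets out the framework and Section 3 defines the rule. Section 4 states the upper bounds and their minimax counterparts. Complete proofs are in the Appendix.

## 2 BACKGROUND

We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $\mathfrak S_n$ for its permutations. The rank of item $i$ is $\sigma(i)$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. Polynomial time means polynomial in $n$ and $N$.

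### 2.1 Medians and Margins

Let $\Sigma$ have distribution $P$ on $\mathfrak S_n$, and let $d_\tau$ count the pairs on which two permutations disagree. A *Kemeny median* minimizes $L(\sigma)=\mathbb E\,d_\tau(\Sigma,\sigma)$, and $L^*$ is the minimum. Set
$$\theta_{ij}=\mathbb P\{\Sigma(i)<\Sigma(j)\}-\mathbb P\{\Sigma(j)<\Sigma(i)\}.$$
We call $|\theta_{ij}|$ the *margin* of the pair.

**Definition 1** *The distribution $P$ is acyclic if some $\sigma^*\in\mathfrak S_n$ satisfies $\theta_{ij}\ge0$ whenever $\sigma^*(i)<\sigma^*(j)$.*

The stochastic transitivity of Korba et al. (2017) implies acyclicity. Under acyclicity $\sigma^*$ is a median, and
$$L(\sigma)-L^*=\sum_{i<j}|\theta_{ij}|\,\mathbb I\{\sigma\text{ and }\sigma^*\text{ disagree on }\{i,j\}\}.\tag{1}$$
The difficulty of $P$ will be measured by its *margin profile* and a smoothed version of it:
$$M_P(h)=\#\{i<j:|\theta_{ij}|<h\},\qquad \Psi_P(m)=\frac1{\sqrt m}\sum_{i<j}e^{-m\theta_{ij}^2/72}.$$

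### 2.2 Statistical Framework

Let $\Sigma_1,\dots,\Sigma_N$ be independent copies of $\Sigma$. Fix $k\in[1,n]$ and put $p=k/n$. Voter $t$ reveals the order that $\Sigma_t$ induces on $\{i:u_{ti}=1\}$, where the $u_{ti}$ are independent Bernoulli$(p)$ variables, independent of the rankings. This order is the voter's *ballot*. Complete rankings correspond to $k=n$. Throughout,
$$D=Np=\frac{Nk}n,\qquad G=Np^2=\frac{Nk^2}{n^2},\qquad \ell=\log(enN).$$
On average, an item appears in $D$ ballots and a pair in $G$ ballots. We always assume $D\ge1$, but $G$ may be much smaller than one. The minimax risk over a class $\mathcal C$ is
$$\mathcal R_N(\mathcal C)=\inf_{\sigma_N}\sup_{P\in\mathcal C}\mathbb E_P[L(\sigma_N)-L^*],$$
where the infimum is over all rules, randomized or not, with no limit on computation.

**Remark 2** (Ballots of fixed length) A uniformly random subset of $2k$ items can be thinned to a Bernoulli$(k/n)$ subset, except with probability $e^{-k/3}$. Our upper bounds thus hold for such ballots, with the additional term $n^2Ne^{-k/3}$.

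**Remark 3** (Failure of the Copeland method) Take blocks $A,B,C$ of sizes $n/5,n/5,3n/5$, each with a fixed internal order. A voter reports $ABC$ or $CAB$ with probability $1/4$ each, and otherwise orders the blocks uniformly. This distribution is acyclic. By the central limit theorem, the empirical majorities prefer $B$ to $C$ and $C$ to $A$ with probability bounded away from zero as $N\to\infty$. The Copeland method then places $B$ before $A$, at an excess risk of $n^2/50$.

## 3 RELAXED MEDIANS

Let $\mathcal T_n$ be the set of nonnegative arrays $(x_{ij})_{i\ne j}$ such that $x_{ij}+x_{ji}=1$ and $x_{io}\le x_{ij}+x_{jo}$ for distinct $i,j,o$. It contains $(\mathbb I\{\sigma(i)<\sigma(j)\})$ for every $\sigma$.

We use a relaxation of the kind introduced for quadratic assignment by Zhao et al. (1998). A *feasible point* consists of a unit vector $v_0$ and a vector $v_{ia}$ for each item $i$ and rank $a$, subject to the following conditions:

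- $\sum_av_{ia}=v_0$ for every $i$, and $\sum_iv_{ia}=v_0$ for every $a$;
- $\langle v_{ia},v_{jb}\rangle\ge0$, with equality when exactly one of $i=j$ and $a=b$ holds;
- the array $x_{ij}=\sum_{a<b}\langle v_{ia},v_{jb}\rangle$ belongs to $\mathcal T_n$.

A permutation gives the feasible point $v_{ia}=\mathbb I\{\sigma(i)=a\}v_0$. Let $N_{ij}$ count the ballots that place $i$ before $j$. A *relaxed median* is a feasible point that minimizes
$$\sum_{i\ne j}N_{ji}\,x_{ij}.\tag{2}$$

This is a semidefinite program in the Gram matrix, with the average of all permutations as a relative interior point. A feasible solution within $e^{-2N}/n^2$ of the optimum can be found in polynomial time. This tolerance is absorbed by every bound below, and we omit it.

**Proposition 4** (Seymour, 1995; Even et al., 1998; Carr and Vempala, 2002) *Let $\rho_n=\log(2n)\log\log(8n)$. Given $x\in\mathcal T_n$, one can draw in polynomial time a permutation $\sigma$ with $\mathbb P\{\sigma(i)<\sigma(j)\}\lesssim\rho_nx_{ij}$ for all $i\ne j$.*

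To obtain this form, give the arc $j\to i$ length $x_{ij}$, so that every directed cycle has length at least one. For any nonnegative arc weights, Even et al. find a feedback arc set of weight $O(\rho_n)$ times the fractional optimum. The theorem of Carr and Vempala turns this into a random feedback arc set containing each arc with probability $O(\rho_n)$ times its length. One then sorts the remaining arcs topologically.

Our rule $\widehat\sigma_N$ applies Proposition 4 to a relaxed median. It uses neither $k$ nor any information on $P$.

## 4 LEARNING RATES

### 4.1 An Oracle Inequality and Its Optimality

**Theorem 5** *There is a universal constant $C_0$ such that, if $P$ is acyclic and $D\ge C_0\ell^6$,*
$$\mathbb E[L(\widehat\sigma_N)-L^*]\lesssim\rho_n\left[\Psi_P(D)+\inf_{0<h\le1}\Big\{hM_P(h)+\frac{\ell^4n^3}{Nk^2h}\Big\}\right].\tag{3}$$
*If $P$ is acyclic and $G\ge1$, then, with no further condition on $D$,*
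$$\mathbb E[L(\widehat\sigma_N)-L^*]\lesssim\rho_n\Psi_P(G).\tag{4}$$

The first term of (3) is the bound that (4) gives for $D$ complete rankings. The second is the usual margin bound of binary classification, for a class of dimension $n$ and $Nk^2$ independent comparisons. Dependence within ballots thus costs only the first term. The proof also covers independent voters with different distributions, $P$ being their average.

We turn to lower bounds. Let $\mathcal F(\mu,\gamma)$ be the class of acyclic distributions with all margins at least $\gamma$ and at most $\mu$ margins below one. Define
$$m(\mu)=\min\{D,\ G\lceil\mu/n\rceil\}.$$

**Proposition 6** *For every integer $1\le\mu\le\binom n2$ and every $0<\gamma\le1/8$,*
$$\inf_{\sigma_N}\sup_{P\in\mathcal F(\mu,\gamma)}\mathbb E\,d_\tau(\sigma_N,\sigma^*)\gtrsim\mu e^{-C\gamma^2m(\mu)},\qquad \mathcal R_N(\mathcal F(\mu,\gamma))\gtrsim\gamma\mu e^{-C\gamma^2m(\mu)}.$$
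*If $m(\mu)<1$, then $\mathcal R_N(\mathcal F(\mu,1))\gtrsim\mu$.*

These bounds match for every margin profile, in the following sense. Let $\mathcal C(P)$ be the class of acyclic $P'$ with $M_{P'}\le M_P$ on $(0,1]$, that is, with margins at least as favorable as those of $P$.

**Theorem 7** *There is a universal constant $C_1$ such that, for every $k\in[1,n]$, every $N\ge n/k$ and every acyclic $P$, the rule based on $N'=\lceil C_1\ell^7\rceil N$ ballots satisfies*
$$\mathbb E_P[L(\widehat\sigma_{N'})-L^*]\le\mathcal R_N(\mathcal C(P))+(nN)^{-10}.$$

Down to this negligible remainder, unlimited computation and exact knowledge of the margin profile together save at most a polylogarithmic factor in the number of voters.

### 4.2 Universal Rates

With no condition on the margins, the logarithmic factors can be removed as soon as ballots are moderately long.

**Theorem 8** *Suppose $k\ge\log^2n$. There is a polynomial-time rule $\widetilde\sigma_N$, depending on $k$, such that every acyclic $P$ satisfies*
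$$\mathbb E[L(\widetilde\sigma_N)-L^*]\lesssim n^2\sqrt{\frac n{Nk}}.$$

This is the exact minimax order, by Proposition 6 with $\mu=\binom n2$ and $\gamma=1/(8\sqrt D)$. Acyclicity cannot be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, such a guarantee for the uniform distribution on a given list of rankings would produce its Kemeny median from polynomially many samples.

### 4.3 Fast Rates under Margin Conditions

Let $\bar\sigma_N$ sort the items by their mean rank $\sum_aa\|v_{ia}\|^2$ in a relaxed median.

**Corollary 9** *Let $P$ be acyclic with all margins at least $h$. If $D\ge C_0\ell^6$, then*
$$\mathbb E\,d_\tau(\bar\sigma_N,\sigma^*)\lesssim n^2e^{-Dh^2/72}+\frac{\ell^4n^3}{Nk^2h^2}.$$
*If $Gh^2\ge1$, then $\mathbb E\,d_\tau(\bar\sigma_N,\sigma^*)\lesssim n^2e^{-Gh^2/72}$. Conversely, if $h\le1/8$ and $1/n\le Gh^2\le1$, every rule satisfies, for some such $P$,*
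$$\mathbb E\,d_\tau(\sigma_N,\sigma^*)\gtrsim n^2e^{-CDh^2}+\frac{n^3}{Nk^2h^2}.$$

For $h\le1/8$ and $1/n\le\varepsilon\le c$, the number of ballots needed to reach Kendall error $\varepsilon n^2$ is therefore, up to logarithms,
$$\frac n{kh^2}+\frac n{k^2h^2\varepsilon}.$$
In particular, accuracy $\varepsilon=1/k$ costs essentially no more than constant accuracy.

**Corollary 10** *Let $\alpha>0$, and let $\mathcal C_\alpha$ contain the acyclic distributions with $M_P(h)\le n^2h^\alpha$ on $(0,1]$. Set*
$$\gamma_*=\max\Big\{D^{-1/2},\ \min\big\{(nG)^{-1/(2+\alpha)},\,G^{-1/2}\big\}\Big\}.$$
*If $D\ge C_0\ell^6$ and $n^2(\gamma_*/8)^\alpha\ge4$, then*
$$c_\alpha n^2\gamma_*^{1+\alpha}\le\mathcal R_N(\mathcal C_\alpha)\le\sup_{P\in\mathcal C_\alpha}\mathbb E[L(\widehat\sigma_N)-L^*]\le C_\alpha\rho_n\ell^4n^2\gamma_*^{1+\alpha}.$$

### 4.4 Complete Rankings

When $k=n$, a linear program suffices and the factor $\rho_n$ disappears. Put $w_{ij}=(N_{ji}-N_{ij})_+/N$, and minimize $\sum_{i\ne j}w_{ij}^2x_{ij}$ over $\mathcal T_n$. The weights are the *squares* of the usual ones. Then draw a pivot $o$ uniformly among the items and a threshold $U$ uniformly in $[1/3,2/3]$. Place $i$ before $o$ if $x_{io}>U$ and after it otherwise, and recurse on both sides with fresh draws.

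**Theorem 11** *For every acyclic $P$ and every $N\ge1$, the output $\check\sigma_N$ satisfies $\mathbb E[L(\check\sigma_N)-L^*]\lesssim\Psi_P(N)$.*

One tractable rule thus has both the universal rate $n^2/\sqrt N$ and exponential convergence in low noise.

## 5 CONCLUSION

The absence of majority cycles is enough to learn a Kemeny median in polynomial time at nearly the optimal rate, whatever the margins and the length of the ballots. Two sample sizes govern the rate: the number of times an item is ranked and the number of times a pair is compared. We have not optimized the logarithms in Theorems 5 and 7. Ballots whose contents depend on the voter's preferences remain outside the analysis.

## APPENDIX - PROOFS

In all upper bounds we relabel the items so that $\sigma^*$ is the identity. Then $\theta_{ij}\ge0$ for $i<j$. We write
$$S^t_{ij}=\operatorname{sign}(\Sigma_t(j)-\Sigma_t(i)),\quad S^t_{ii}=0,\qquad \xi_{ti}=u_{ti}-p,\qquad Y_{ij}=\frac{N_{ij}-N_{ji}}G.$$

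### Proof of Theorem 5

The identity $u_iu_j=p(u_i+u_j-p)+\xi_i\xi_j$ gives $Y=\widetilde Y+Z$, where
$$\widetilde Y_{ij}=\frac1D\sum_t(u_{ti}+u_{tj}-p)S^t_{ij},\qquad Z_{ij}=\frac1G\sum_t\xi_{ti}\xi_{tj}S^t_{ij}.$$
Neither matrix is observed. Each entry of $\widetilde Y$ is as accurate as an average over $D$ complete rankings. The main task is to show that a feasible point cannot fit $Z$ without moving the items far.

For a feasible point, $\pi_{ia}=\|v_{ia}\|^2=\langle v_{ia},v_0\rangle$ is a doubly stochastic matrix. Put
$$K=\sum_{i<j}x_{ji},\qquad F=\sum_{i,a}|a-i|\,\pi_{ia}.$$
We have $\sum_j\sum_{b<a}\langle v_{ia},v_{jb}\rangle=(a-1)\pi_{ia}$. The term $j=i$ vanishes, and each $j<i$ contributes at most $\pi_{ia}$. The terms $j>i$ thus contribute at least $(a-i)_+\pi_{ia}$. Summing over $i,a$ and using $\sum_{i,a}(a-i)\pi_{ia}=0$ gives a relaxed form of an inequality of Diaconis and Graham (1977):
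$$F\le2K.\tag{5}$$

**Lemma 12** *Let $r_0=\lceil\log_2n\rceil$ and $w,\eta>0$. Suppose that an antisymmetric matrix $Z$ has the following properties.*

*(a) For every item $i$ and every interval $B\subseteq[n]$, $\big|\sum_{j\in B}Z_{ij}\big|\le\eta(w+|B|)$.*

*(b) For every item $o$ and every integer $1\le r\le r_0+1$, the matrix $(Z_{ij}/\sqrt{\omega_i\omega_j})$, with $\omega_i=w+2^r+|i-o|$, has operator norm at most $\eta$.*

*Then every feasible point satisfies $\big|\sum_{i<j}Z_{ij}x_{ji}\big|\lesssim\eta\log(2n)\,(nw+K)$.*

The dyadic expansion below is familiar from Hazan et al. (2012). The separation of linear and quadratic terms is analogous to that of Fei and Chen (2019) for block models.

*Proof.* Let $H(a,b)=\mathbb I\{a>b\}$. By antisymmetry,
$$2\sum_{i<j}Z_{ij}x_{ji}=\sum_{i\ne j}Z_{ij}\big(x_{ji}-H(i,j)\big).$$
Draw $z$ uniformly from $\{0,\dots,2^{r_0}-1\}$ and identify $a\in[n]$ with $a-1+z$. Consider the dyadic intervals $Q$ of length $2^r$, $1\le r\le r_0+1$, that meet $[n]$. Let $Q^-$ and $Q^+$ be their left and right halves, intersected with $[n]$. Then
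$$H(a,b)=\sum_Q\mathbb I\{a\in Q^+\}\,\mathbb I\{b\in Q^-\}.$$

For $A\subseteq[n]$, define $f_i^A=\sum_{a\in A}v_{ia}-\mathbb I\{i\in A\}v_0$. The vectors $(v_{ia})_a$ are orthogonal, so
$$\|f_i^A\|^2=\sum_a\pi_{ia}\,\mathbb I\{A\text{ separates }i\text{ from }a\}.$$
Expanding $x_{ji}=\sum_{a,b}H(a,b)\langle v_{ia},v_{jb}\rangle$ gives
$$\begin{aligned}x_{ji}-H(i,j)={}&\sum_a\pi_{ia}\big(H(a,j)-H(i,j)\big)+\sum_b\pi_{jb}\big(H(i,b)-H(i,j)\big)\\&+\sum_Q\langle f_i^{Q^+},f_j^{Q^-}\rangle.\end{aligned}$$
As a function of $j$, the difference $H(a,j)-H(i,j)$ is, up to sign, the indicator of an interval of length $|a-i|$. By (a), the first sum contributes at most $\eta(nw+F)$ in absolute value. The same holds for the second, by antisymmetry.

For $Q$ of length $2^r$, apply (b) with an item $o\in Q$, coordinate by coordinate in the vectors $f$. This gives
$$\Big|\sum_{i,j}Z_{ij}\langle f_i^{Q^+},f_j^{Q^-}\rangle\Big|\le\frac\eta2\sum_i\omega_i\big(\|f_i^{Q^+}\|^2+\|f_i^{Q^-}\|^2\big).$$
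Sum over the intervals of this length. A term $\pi_{ia}$ appears only if $i$ and $a$ lie in different halves, which has probability at most $\min\{1,2^{1-r}|a-i|\}$ over $z$. It then appears twice, each time with $\omega_i\le w+2^{r+1}+|a-i|$. On average over $z$, each length therefore contributes at most $\eta(nw+5F)$. There are $r_0+1$ lengths, and (5) completes the proof. ∎

**Lemma 13** *For each $w>0$, with probability at least $1-(nN)^{-3}$, the random matrix $Z$ satisfies (a) and (b) with*
$$\eta=C\Big(\frac\ell{\sqrt{Gw}}+\frac{\ell^2}{Gw}+\frac{\ell^2}D\Big).$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\Delta_t$ be independent centered matrices with at most $n$ rows and columns and with $\|\Delta_t\|\le R$. If $\sum_t\mathbb E\Delta_t\Delta_t^\top$ and $\sum_t\mathbb E\Delta_t^\top\Delta_t$ have norm at most $V$, then
$$\mathbb P\Big\{\Big\|\sum_t\Delta_t\Big\|\ge y\Big\}\le2n\exp\Big(-\frac{y^2/2}{V+Ry/3}\Big).$$
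In our applications $\|\Delta_t\|\le n/G$ always, while $\|\Delta_t\|\le R$ may fail with probability $e^{-20\ell}$. Truncating and recentering does not increase $V$. It shifts the sum by at most $N(n/G)e^{-20\ell}\le n^3e^{-20\ell}\le1/D$. Hence, except with probability $e^{-10\ell}$,
$$\Big\|\sum_t\Delta_t\Big\|\lesssim\sqrt{V\ell}+R\ell+1/D.\tag{6}$$

For (a), take $\Delta_t=G^{-1}\xi_{ti}\sum_{j\in B}\xi_{tj}S^t_{ij}$, with $B$ nonempty. We can take $V=|B|/G$ and, by Chernoff's bound, $R\lesssim(p|B|+\ell)/G$. The right side of (6) is then of order at most $\sqrt{\ell|B|/G}+\ell|B|/D+\ell^2/G$, which gives (a).

For (b), take $(\Delta_t)_{ij}=\xi_{ti}\xi_{tj}S^t_{ij}/(G\sqrt{\omega_i\omega_j})$. The $\xi_{ti}$ are centered, mutually independent and independent of $S^t$. Thus $\mathbb E\Delta_t\Delta_t^\top=\mathbb E\Delta_t^\top\Delta_t$ is diagonal. Since $\omega_i\ge w$ and $\sum_j1/\omega_j\lesssim\ell$, we get $V\lesssim\ell/(Gw)$. Moreover,
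$$\|\Delta_t\|\le\|\Delta_t\|_F\le\frac1G\sum_i\frac{\xi_{ti}^2}{\omega_i}\le\frac1G\sum_i\frac{u_{ti}+p}{\omega_i}.$$
Chernoff's bound allows $R\lesssim(p\ell+\ell/w)/G=\ell/D+\ell/(Gw)$, so (6) gives (b). A union bound over at most $2n^3$ events concludes. ∎

We now prove the theorem. Let $C'$ be a large constant and $h_0=C'\ell^3/D$. With $C_0=C'^2$, we have $h_0\le D^{-1/2}$. Fix $h\in[h_0,1]$ and choose $w=C'\ell^4/(Gh^2)$. By the two lemmas, with probability at least $1-(nN)^{-3}$, every feasible point satisfies
$$\Big|\sum_{i<j}Z_{ij}x_{ji}\Big|\le\frac h4K+\frac{C\ell^4n}{Gh}.$$
Comparing a relaxed median with the identity in (2) gives $\sum_{i<j}Y_{ij}x_{ji}\le0$. Since $0\le x_{ji}\le1$, it follows that
$$\begin{aligned}\frac12\sum_{i<j}\theta_{ij}x_{ji}&\le\sum_{i<j}\Big(\frac{\theta_{ij}}2+\frac h4-\widetilde Y_{ij}\Big)_++\frac{C\ell^4n}{Gh}\\&\le\sum_{i<j}\Big(\frac{3\theta_{ij}}4-\widetilde Y_{ij}\Big)_++\frac h4M_P(h)+\frac{C\ell^4n}{Gh}.\end{aligned}$$

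The variable $\widetilde Y_{ij}$ has mean $\theta_{ij}$ and variance at most $2/D$, and its centered summands are bounded by $3/D$. Bernstein's inequality gives $\mathbb P\{\theta_{ij}-\widetilde Y_{ij}>y\}\le e^{-Dg(y)}$, with $g(y)=y^2/(4+2y)$. This function is convex and vanishes at zero, so it is superadditive. Also $g(\theta/4)\ge\theta^2/72$ on $[0,1]$. Therefore
$$\mathbb E\Big(\frac{3\theta_{ij}}4-\widetilde Y_{ij}\Big)_+\le e^{-D\theta_{ij}^2/72}\int_0^\infty e^{-Dg(y)}dy\lesssim\frac{e^{-D\theta_{ij}^2/72}}{\sqrt D}.$$
The exceptional event contributes at most $n^2(nN)^{-3}\le n/(Gh)$. We obtain
$$\mathbb E\sum_{i<j}\theta_{ij}x_{ji}\lesssim\Psi_P(D)+hM_P(h)+\frac{\ell^4n}{Gh}.\tag{7}$$
For $h<h_0$, the bound follows from the case $h=h_0$, because $h_0M_P(h_0)\lesssim\Psi_P(D)$.

If $G\ge1$, apply the same Bernstein estimate directly to $Y_{ij}$, with $G$ in place of $D$. Together with $\sum_{i<j}Y_{ij}x_{ji}\le0$, it gives
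$$\mathbb E\sum_{i<j}\theta_{ij}x_{ji}\lesssim\Psi_P(G).\tag{8}$$
By (1) and Proposition 4, the bounds (7) and (8) imply (3) and (4). ∎

### Proof of Proposition 6

Let $w=1+\lceil\mu/n\rceil$. Form $\min\{\lfloor n/w\rfloor,\mu\}$ blocks of $w$ consecutive items, and treat the remaining items as singleton blocks. The number of pairs within blocks lies between $\mu/4$ and $\mu$. In each block of size $w$, call $\lfloor w/2\rfloor$ items *movers* and the others *anchors*. There are at least $\mu/8$ pairs formed by a mover and an anchor of the same block.

Give each mover a sign $\epsilon_i$. All voters keep the blocks, and the anchors within each block, in their natural order. With probability $\gamma$, a voter's ranking is the identity. Otherwise each mover independently goes before its anchors with probability $(1+4\gamma\epsilon_i)/2$, and after them with the remaining probability. Movers on the same side are ordered uniformly.

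Within a block, consider three classes in this order: positive movers, anchors, negative movers. Between classes, the majority follows this order with margin at least $4\gamma(1-\gamma)-\gamma\ge\gamma$. Within a class, it follows the natural order with margin at least $\gamma$. The distribution is therefore in $\mathcal F(\mu,\gamma)$.

The side of mover $i$ affects a ballot only if that ballot contains $i$ and another item of its block. The expected number of such ballots is at most $N\min\{p,p^2(w-1)\}=m(\mu)$. By data processing, the Kullback–Leibler divergence between two laws of the sample that differ only in $\epsilon_i$ is at most $C\gamma^2m(\mu)$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). With uniform random signs, any rule thus misorders each mover–anchor pair with probability at least $\frac14e^{-C\gamma^2m(\mu)}$. Summing over these pairs and using (1) proves the first two bounds.

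Suppose now that $m(\mu)<1$. Since $D\ge1$, we have $p^2(w-1)<1/N$ and $N\ge2$. Let every voter hold the majority order just described. With probability at least $(1-1/N)^N\ge1/4$, mover $i$ never appears with another item of its block. The sample then carries no information on $\epsilon_i$, so each mover–anchor pair is misordered with probability at least $1/8$. ∎

### Proof of Theorem 7

Here $D$, $G$, $\ell$ and $m(\cdot)$ refer to the sample size $N$. For $j\ge1$, set $\gamma_j=1/(8\sqrt{m(j)})$ if $m(j)\ge1$, and $\gamma_j=1$ otherwise. This sequence is nonincreasing. Let $\mu$ be the largest $j\le\binom n2$ such that the $j$-th smallest margin of $P$ is at most $\gamma_j$, with $\mu=0$ if there is none. Put $h=\gamma_{\mu+1}$. At most $\mu$ margins of $P$ are at most $h$.

If $\mu\ge1$, then $\mathcal F(\mu,\gamma_\mu)\subseteq\mathcal C(P)$. Proposition 6 therefore gives
$$\mathcal R_N(\mathcal C(P))\gtrsim\mu h,\tag{9}$$
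which also holds trivially when $\mu=0$.

If $m(\mu+1)<1$, maximality forces $\mu=\binom n2$, and then $m(\mu+1)\ge1/2$ because $nG=kD\ge1$. In all cases,
$$m(\mu+1)\ge1/2,\qquad h^2m(\mu+1)\ge1/64.$$

Let $A=\lceil C_1\ell^7\rceil$ and $\ell'=\ell+\log A$. For large $C_1$, we have $AD\ge C_0\ell'^6$ and $\ell'^2\le\sqrt A$.

If $\mu\ge n$, then $Dh^2\ge1/64$ and $n/(Gh^2)\lesssim\mu$. Apply (3) to $AN$ ballots, with threshold $h\ell'^2/\sqrt A$. The excess risk is at most
$$C\rho_n\Big(\frac{\ell'^2}{\sqrt A}\,\mu h+n^2e^{-cA}\Big).$$
If $\mu<n$, then $m(\mu+1)=G$, and (4) gives the same bound.

Finally, $\rho_n\lesssim\ell^{3/2}$ and $\ell'\lesssim\ell\log C_1$. For large $C_1$, the first term is at most $\mathcal R_N(\mathcal C(P))$ by (9), and the second is at most $(nN)^{-10}$. ∎

### Proof of Theorem 8

We first construct a rounding whose distortion is bounded in mean square. It uses region growing, as in Seymour (1995); see Fox et al. (2010) for related estimates on dense digraphs.

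**Lemma 14** *Let $x\in\mathcal T_n$ have entries at least $\delta>0$. In time polynomial in the size of $x$ and in $1/\delta$, one can compute a distribution on $\mathfrak S_n$ whose marginals $q_{ij}=\mathbb P\{\sigma(i)<\sigma(j)\}$ satisfy $\sum_{i\ne j}(q_{ij}/x_{ij})^2\lesssim n^2$.*

*Proof.* Fix nonnegative weights $a_{ij}$, with $a_{ii}=0$, and put $\Phi(V)=|V|(\sum_{i,j\in V}a_{ij}^2)^{1/2}$. We claim that every set $V$ of size $m\ge2$ has a partition into nonempty sets $A,B$ with
$$\sum_{i\in A,\,j\in B}\frac{a_{ij}}{x_{ij}}\lesssim\Phi(V)-\Phi(A)-\Phi(B).\tag{10}$$

We may assume $\Phi(V)>0$. Let $\nu_1$ be the uniform probability on $V$, let $\nu_2$ be the probability proportional to $\sum_{j\in V}(a_{ij}^2+a_{ji}^2)$, and let $\nu=(\nu_1+\nu_2)/2$. Then $\Phi(A)/\Phi(V)\le\nu_1(A)\sqrt{\nu_2(A)}\le\nu_1(A)(1+\nu_2(A))/2$, and likewise for $B$. The right side of (10) is thus at least
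$$\tfrac12\Phi(V)\big(\nu_1(A)\nu_2(B)+\nu_1(B)\nu_2(A)\big)\ge\Phi(V)\nu(A)\nu(B).$$

Choose $o$ with $\nu(o)\le1/2$. The sets $\{i\ne o:x_{oi}<1/2\}$ and $\{i\ne o:x_{io}<1/2\}$ are disjoint, so one of them, together with $o$, has mass at most $3/4$. By transposing $x$ and $a$ and exchanging $A$ and $B$, we may assume it is the first. Put $d_i=x_{oi}$, $d_o=0$ and $A_r=\{i\in V:d_i\le r\}$. Note that $d_j-d_i\le x_{ij}$.

Let $s$ be the largest of $1/4,1/8,\dots$ with $\nu(A_{s/2})\ge\nu(A_s)/8$. It exists because $\nu(o)\ge1/(2m)$. By maximality, $|A_r|\le2m(4r)^3$ for dyadic $r\in[s,1/4]$. Summing over dyadic shells gives
$$\sum_{j\in V}\max(s,d_j)^{-2}\lesssim m.$$

Draw $r$ uniformly in $[s/2,s]$ and take $A=A_r$. The event $\{i\in A,j\in B\}$ requires $i\in A_s$, and has probability at most $\min\{1,2x_{ij}/s\}$. If $i\in A_s$ and $d_j>2s$, then $x_{ij}\ge d_j/2$. The probability is therefore at most $4x_{ij}/\max(s,d_j)$. By Cauchy–Schwarz, the left side of (10) has expectation at most
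$$4\sum_{i\in A_s,\,j\in V}\frac{a_{ij}}{\max(s,d_j)}\lesssim\Phi(V)\sqrt{\nu_1(A_s)\nu_2(A_s)}\le\Phi(V)\nu(A_s).$$
Since $\nu(A)\nu(B)\ge\nu(A_s)/32$, one of these at most $m$ partitions satisfies (10).

Place $A$ before $B$ and recurse. The bounds telescope, so the resulting $\sigma$ satisfies $\langle a,z(\sigma)\rangle\le Cn\|a\|_F$, where $z(\sigma)_{ij}=\mathbb I\{\sigma(i)<\sigma(j)\}/x_{ij}$.

Start from $a^0=0$ and set $a^{t+1}=a^t+z(\sigma_t)$, with $\sigma_t$ obtained from the weights $a^t$. Then
$$\|a^{t+1}\|_F^2\le\|a^t\|_F^2+2Cn\|a^t\|_F+n^2/\delta^2.$$
Induction gives $\|a^t\|_F\le Cnt+n\sqrt t/\delta$. The uniform distribution on the first $\lceil\delta^{-2}\rceil$ permutations has the required property. ∎

**The rule.** We weight each new comparison by the current distortion of the rounding. Nonnegative weights preserve the signs of the $\theta_{ij}$, an observation also used for Massart noise by Chen et al. (2020). The log-determinant regularizer comes from Christiano (2014); see also Moridomi et al. (2018).

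Let $\beta=1+\lceil\log_2\min(D,n)\rceil$, so that $\beta^2\lesssim\min(k,\sqrt D)$. Let $\mathcal K$ be the set of positive semidefinite $2n\times2n$ matrices $X$ with diagonal at most $\beta$, such that $x_{ij}(X)=X_{i,n+j}$ defines an element of $\mathcal T_n$. With $\lambda=k\sqrt D$, set
$$R(X)=\lambda\Big(\frac1{2n}\sum_{i\ne j}x_{ij}(X)^2-\log\det(\beta I+X)\Big).$$
By Hadamard's inequality, $R$ varies by $O(\lambda n)$ on $\mathcal K$. For $t=1,\dots,N$, proceed as follows.

1. Let $X_t$ minimize $R+\sum_{s<t}g_s$ on $\mathcal K$. Compute $y\in\mathcal T_n$ with entries at least $1/(2N)$ and within $1/N$ of those of $x(X_t)$. To do so, solve the convex program approximately and shrink towards $1/2$.
2. Apply Lemma 14 to $y$, obtaining a distribution $Q_t$ with marginals $q$. Put $T_{ij}=\max(q_{ij}/y_{ij},q_{ji}/y_{ji})$.
3. Define $g_t(X)=\sum_{i\ne j}u_{ti}u_{tj}W_{ij}x_{ij}(X)$, where $W_{ij}=T_{ij}\mathbb I\{\Sigma_t(j)<\Sigma_t(i)\}$. This function can be computed from ballot $t$.

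The output is drawn from $N^{-1}\sum_tQ_t$. By Lemma 14, $\|W\|_F\le\|T\|_F\lesssim n$ at every step.

**Reduction to regret.** Split $[n]$ into $2^{\beta-1}$ consecutive buckets of nearly equal size, possibly empty, and view them as the leaves of a complete binary tree. For an internal node, let $z\in\mathbb R^{2n}$ concatenate the indicators of the items under its left and right children. For a leaf $B$, let $z=(\mathbf 1_B,\mathbf 1_B)/\sqrt2$. Then $X^*=\sum zz^\top$ belongs to $\mathcal K$. For $i<j$, the entry $x_{ji}(X^*)$ equals $1/2$ within a bucket and zero otherwise. At most $n^2/D$ pairs lie within buckets.

Given the past, $g_t(X_t)-g_t(X^*)$ has expectation
$$p^2\sum_{i<j}T_{ij}\theta_{ij}\big(x_{ji}(X_t)-x_{ji}(X^*)\big).$$
Since $q_{ji}\le T_{ij}(x_{ji}(X_t)+1/N)$, Cauchy–Schwarz gives
$$\mathbb E[L(\widetilde\sigma_N)-L^*]\le\frac1G\,\mathbb E\sum_t\big(g_t(X_t)-g_t(X^*)\big)+\frac{Cn^2}{\sqrt D}.\tag{11}$$

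**Regret.** Let $\mathcal B_R$ be the Bregman divergence of $R$, and put
$$s_t=\sup_{X\in\mathcal K}\{g_t(X_t)-g_t(X)-\mathcal B_R(X,X_t)\}.$$
By optimality of $X_t$, adding $g_t$ raises the minimum of the objective by at least $g_t(X_t)-s_t$. The sum in (11) is therefore at most $C\lambda n+\sum_ts_t$.

Condition on the past and on $\Sigma_t$. Write $g_t(X)=\langle A_1,x(X)\rangle+\langle A_2,X\rangle$, where $(A_1)_{ij}=(p^2+p\xi_{ti}+p\xi_{tj})W_{ij}$ and
$$A_2=\tfrac12\sum_{i\ne j}\xi_{ti}\xi_{tj}W_{ij}\big(e_ie_{n+j}^\top+e_{n+j}e_i^\top\big).$$
Then $\mathbb E\|A_1\|_F^2\lesssim p^3n^2=k^3/n$. Let $M=\beta I+X_t$ and $\widehat A=M^{1/2}A_2M^{1/2}$. The products $\xi_{ti}\xi_{tj}$, $i<j$, are orthogonal, and $M$ has diagonal at most $2\beta$. Hence $\mathbb E\|\widehat A\|_F^2\lesssim\beta^2k^2$.

Suppose $\|\widehat A\|_F\le\lambda/2$, and let $y_r$ be the eigenvalues of $\widehat A/\lambda$. Substituting $E=M^{-1/2}(X-X_t)M^{-1/2}$ bounds the part of $s_t$ involving $A_2$ and the log-determinant by
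$$\sup_{E\succ-I}\big\{-\langle\widehat A,E\rangle-\lambda(\operatorname{tr}E-\log\det(I+E))\big\}=\lambda\sum_r\big(y_r-\log(1+y_r)\big)\le\frac{\|\widehat A\|_F^2}\lambda.$$
The remaining part is at most $n\|A_1\|_F^2/(2\lambda)$. Both bounds have expectation $O(k^2/\sqrt D)$.

The complementary event has probability $O(\beta^2/D)$. On it we use $s_t\le J$, where $J=\sum_{i\ne j}u_{ti}u_{tj}W_{ij}$. Expanding in the $\xi_{ti}$ gives $\mathbb EJ\lesssim k^2$ and $\operatorname{Var}J\lesssim(p^3n+p^2)\|W\|_F^2\lesssim k^3$. This event therefore contributes at most
$$C\Big(\frac{k^2\beta^2}D+\frac{k^{3/2}\beta}{\sqrt D}\Big)\lesssim\frac{k^2}{\sqrt D}.$$
The expected regret is thus $O(\lambda n+Nk^2/\sqrt D)=O(nk\sqrt D)$. Since $G=Dk/n$, the theorem follows from (11). ∎

### Proof of Corollary 9

The mean ranks are within $\ell_1$ distance $F$ of the identity, and $\bar\sigma_N$ is a permutation closest to them in that distance. Kendall's distance is at most the $\ell_1$ distance (Diaconis and Graham, 1977). With (5), this gives
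$$d_\tau(\bar\sigma_N,\sigma^*)\le2F\le4K\le\frac4h\sum_{i<j}\theta_{ij}x_{ji}.$$
The upper bounds follow from (7) and (8), the first being trivial when $Dh^2<1$. For the lower bound, apply Proposition 6 with $\gamma=h$, once with $\mu=\binom n2$ and once with $\mu=\min\{\binom n2,\lceil n/(Gh^2)\rceil\}$. In the second case $h^2m(\mu)\lesssim1$. ∎

### Proof of Corollary 10

Integration by parts gives $\Psi_P(m)\le C_\alpha n^2m^{-(1+\alpha)/2}$ on $\mathcal C_\alpha$. Let $h=(nG)^{-1/(2+\alpha)}\le1$. For the upper bound, use (3) at this $h$ if $h\le G^{-1/2}$, and use (4) otherwise.

For the lower bound, take $\gamma=\gamma_*/8$ and $\mu=\lfloor n^2\gamma^\alpha/4\rfloor$. Then $\mathcal F(\mu,\gamma)\subseteq\mathcal C_\alpha$ and $\gamma^2m(\mu)\le\gamma^2\min\{D,G(1+n\gamma^\alpha)\}\le2$. Proposition 6 applies. ∎

### Proof of Theorem 11

Call a pair *undecided* if $1/6\le x_{ij}\le5/6$, and let $M$ count these pairs. We first adapt the triangle charging of Ailon et al. (2008) to show that, over the rounding,
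$$\mathbb E\sum_{\check\sigma_N(i)<\check\sigma_N(j),\ x_{ij}<1/6}\frac1{x_{ij}}\le3M.\tag{12}$$

If $x_{ij}<1/6$, item $i$ can be placed before $j$ only by a third pivot $o$ with $x_{jo}\le U<x_{io}$. Given this pivot, the probability is at most $3x_{ij}$. Call the triple *critical* if this probability is positive. In that case $1/6<x_{jo}<x_{io}<5/6$, so its other two pairs are undecided.

Condition on the step at which a member of a critical triple becomes the pivot while all three are still together. The pivot is uniform among the three, so the triple contributes at most one to (12) in expectation. Pivot $j$ sends $i$ and $o$ to opposite sides with probability $\mathbb P\{U>x_{jo}\}$. Pivot $i$ does so for $j$ and $o$ with probability $\mathbb P\{U\le x_{io}\}$. These probabilities sum to at least one, so an undecided pair of the triple is separated with probability at least $1/3$. Each pair is separated at most once, which proves (12).

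Let $\tau=N^{-1/2}$, $M_0=\#\{i<j:|Y_{ij}|\le\tau\}$ and $W=\sum_{i<j}(-Y_{ij})_+^2$. Comparison with the identity gives $\sum_{i\ne j}w_{ij}^2x_{ij}\le W$. Hence $M\le M_0+6W/\tau^2$. We also have
$$w_{ij}\le\begin{cases}\tau\,\mathbb I\{|Y_{ij}|\le\tau\}+6w_{ij}^2x_{ij}/\tau&\text{if }x_{ij}\ge1/6,\\ w_{ij}^2x_{ij}/\tau+\tau/x_{ij}&\text{if }0<x_{ij}<1/6.\end{cases}$$
By (12), the sum of $w_{ij}$ over the pairs with $\check\sigma_N(i)<\check\sigma_N(j)$ has conditional expectation $O(\tau M_0+W/\tau)$.

An inverted pair $i<j$ satisfies either $\theta_{ij}\le2w_{ji}$ or $Y_{ij}<\theta_{ij}/2$. Therefore
$$\mathbb E[L(\check\sigma_N)-L^*]\lesssim\tau\,\mathbb EM_0+\frac{\mathbb EW}\tau+\sum_{i<j}\theta_{ij}\,\mathbb P\{Y_{ij}<\theta_{ij}/2\}.$$
Hoeffding's inequality gives
$$\mathbb P\{Y_{ij}\le\tau\}\le e^{1/2-N\theta_{ij}^2/4},\qquad\mathbb E(-Y_{ij})_+^2\le\tfrac2Ne^{-N\theta_{ij}^2/2},\qquad\mathbb P\{Y_{ij}<\theta_{ij}/2\}\le e^{-N\theta_{ij}^2/8}.$$
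Each of the three terms is thus $O(\Psi_P(N))$. ∎
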